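\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Op}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}_{\bf\Sigma}(@,\forall)}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\Neg}{\mathrm{Neg}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\outp}{\mathit{out}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Al}{\mathsf{A}}
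\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{Relative completeness of operational semantics\\ in many-sorted hybrid modal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leu\c stean, Moang\u a and \c Serb\u anu\c t\u a verify programs in a hybrid modal logic whose axioms are an operational semantics, and they leave completeness for standard models open. We study a calculus of this kind for programs given by finitely many rewrite rules, with quantifier-free guards and no random assignment. Its only oracle is the first-order theory of the data.

Over data that are expressive for recursive procedures and not uniformly locally finite, the calculus derives every true Hoare triple. For a language with recursion, it is complete in Cook's sense exactly when Peano arithmetic proves each true non-reachability statement over finite data. Moreover, if such a language has any sound and Cook complete proof system, then the calculus with one true $\Pi_1$ axiom is one. With or without recursion, a language has such a system if and only if the calculus is Cook complete for some equivalent operational semantics. Over infinite expressive data generated by constants, one generation axiom gives completeness for all sentences with respect to the standard model.
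\end{abstract}

\section{Introduction}

In \cite{lms}, Leu\c stean, Moang\u a and \c Serb\u anu\c t\u a turn the transitions of an abstract machine into axioms of a many-sorted hybrid logic, add the induction axiom of dynamic logic, and derive Hoare-like rules. Their completeness theorem concerns all frames, including those in which iteration has nonstandard length. They list completeness for standard models as future work. Behind this lies the main question about the method: can an operational semantics, together with induction, do the work of a program logic designed for the language?

The classical benchmark is due to Cook \cite{cook}. A proof system may consult the first-order theory $\Th(D)$ of the data domain $D$, and it must derive every true triple whenever $D$ is expressive. The relative completeness theorem for reachability logic \cite{allpath} is language-independent, but its oracle is the theory of a model of \emph{configurations} that contains arithmetic. Such an oracle is undecidable even when the data are finite.

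The difference matters. Clarke \cite{clarke79} showed that certain Algol-like languages have no sound and Cook complete proof system, because their halting problem over finite domains is undecidable. Lipton \cite{lipton}, Clarke, German and Halpern \cite{cgh} and Grabowski \cite{grabowski} proved converses for a wide class of languages with recursion. These converses produce oracle algorithms. Clarke's \emph{characterization problem} \cite{clarke84} asks for a corresponding result about actual proof rules. Olderog \cite{olderog} obtained one for languages with Pascal-like procedures; see \cite[Section 6.4]{ao}.

We show that one calculus in the style of \cite{lms}, which we call $\Op$, gives such a characterization independently of the language. Besides the logical axioms, it has one axiom scheme for each rule of the semantics, and axioms saying that configurations are freely and finitely built. Throughout, the data signature is finite, and a program has finitely many rules, with quantifier-free guards and no random assignment. Programs may be nondeterministic. We prove the following.

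\begin{enumerate}
\item If $D$ is expressive for recursive procedures and not uniformly locally finite, then $\Op+\Th(D)$ derives every true triple about every program (Theorem \ref{th:unb}).
\item For a language with recursion, $\Op$ is Cook complete if and only if Peano arithmetic ($\PA$) proves each true non-reachability statement over a finite domain. If the language has any sound and Cook complete system, then adding one true $\Pi_1$ sentence to $\Op$ gives one (Theorem \ref{th:cook}).
\item For an arbitrary language, one true $\Pi_2$ sentence suffices. Alternatively, no axiom is added and the semantics is replaced by an equivalent one (Theorem \ref{th:all}).
\item Over expressive domains generated by constants, $\Op+\Th(D)$ with a fixed generation axiom derives all true termination assertions. If $D$ is also infinite, it derives all sentences true in the standard model (Theorem \ref{th:unb} and Corollary \ref{cor:tot}).
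\end{enumerate}

The main argument compares two models of arithmetic. One is defined inside the data, by Lipton's method. The other is made of configurations, and it measures the length of runs. The induction axiom embeds the second as an initial segment of the first, and this is enough for partial correctness. The generation axiom makes the embedding surjective.

Section \ref{sec:prel} fixes the notions of program and completeness, and Section \ref{sec:calc} presents the calculus. The theorems are proved in Section \ref{sec:comp}. Section \ref{sec:app} applies them to two languages with unbounded buffers, and Section \ref{sec:final} discusses related work.

\section{Preliminaries: programs and relative completeness}\label{sec:prel}

Fix a finite one-sorted first-order signature $\Delta$ with equality. A \emph{domain} is a $\Delta$-structure $D$. We write $\Sub(\bar a)$ for the substructure generated by $\bar a$. The domain is \emph{bounded} (uniformly locally finite) if for each $k$ the sizes of $\Sub(\bar a)$, $\bar a\in D^k$, have a finite bound. It is \emph{Herbrand} if every element is the value of a closed term.

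Configurations are \emph{trees}. They are freely built from $\nil$ and from leaves carrying data, by a pairing $u\cdot v$ that associates to the right. We identify a datum with its leaf and write $[u_1,\ldots,u_k]$ for $u_1\cdots u_k\cdot\nil$. Other constructors, such as those of program syntax, are represented by lists tagged with data-free trees. A \emph{tree term} is built from tree variables and $\Delta$-terms by $\nil$ and pairing. It is a \emph{pattern} if its leaves carry only variables and no variable occurs twice.

\begin{definition}[Programs]
A \emph{rule} has the form $\ell\Rightarrow r\text{ if }g$. Here $\ell$ is a pattern, $r$ is a tree term, $g$ is a quantifier-free formula that may compare trees, and all variables of $r$ and $g$ occur in $\ell$. Rules are applied at the root.

A \emph{program} $p$ consists of a finite nonempty set $R$ of rules and two patterns $\inp(\bar x)$, $\outp(\bar y)$ with data variables only, where $\bar x$ is nonempty. Its meaning $\sem{p}_D$ is the set of $(\bar a,\bar b)$ such that $R$ rewrites $\inp(\bar a)$ to $\outp(\bar b)$ in finitely many steps. A \emph{language} is a decidable set of programs.
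\end{definition}

For an abstract machine, $R$ is the same for all programs and $\inp$ contains the source text. For example, the addition step of the SMC machine used in \cite{lms} is
\[
(\mathit{plus}\cdot c)\cdot(y\cdot x\cdot s)\cdot m\ \Rightarrow\ c\cdot((x+y)\cdot s)\cdot m .
\]

Let $\run_p(\bar x,\bar y)$ denote the relation $\sem p_D$. A \emph{dynamic sentence} is a first-order sentence about data that may use these relations. For $\Delta$-formulas $\varphi(\bar x,\bar z)$ and $\psi(\bar x,\bar y,\bar z)$, the \emph{triple} $\{\varphi\}p\{\psi\}$ and the corresponding \emph{termination assertion} are, respectively,
\[
\forall\bar x\bar y\bar z\,(\varphi\wedge\run_p\to\psi)
\qquad\text{and}\qquad
\forall\bar x\bar z\,(\varphi\to\exists\bar y\,(\run_p\wedge\psi)).
\]

By a \emph{recursive program} we mean a deterministic while-program with recursive procedures. Procedures have value parameters, results and initialized local variables, holding data or truth values. There are no global variables. Assignments use $\Delta$-terms and tests are quantifier-free.

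\begin{definition}[Recursion and expressiveness]
A language $L$ \emph{has recursion} if for every recursive program there is $p\in L$ such that, in every $D$, the recursive program halts on $\bar a$ iff $\exists\bar y\,\run_p(\bar a,\bar y)$.

A domain $D$ is \emph{expressive for $L$} if each $\sem p_D$, $p\in L$, is defined by a $\Delta$-formula without parameters. It is \emph{expressive} if the halting set of each recursive program is so defined.
\end{definition}

If $L$ has recursion, then every domain that is expressive for $L$ is expressive.

\begin{definition}[Cook completeness]
A \emph{proof system} for $L$ is a recursively enumerable set $S$ of pairs $(\theta,\alpha)$, where $\theta$ is a $\Delta$-sentence and $\alpha$ is a triple about a program of $L$. It is \emph{sound} if, for each such pair, $\alpha$ holds in all models of $\theta$. It is \emph{Cook complete} if, whenever $D$ is expressive for $L$ and $\alpha$ holds in $D$, we have $(\theta,\alpha)\in S$ for some $\theta\in\Th(D)$.
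\end{definition}

One should think of $\theta$ as the conjunction of the oracle facts used in a derivation of $\alpha$.

A \emph{finite instance} of $L$ is a tuple $\iota=(p,F,\bar a,\bar b)$, where $p\in L$, $F$ is a finite domain generated by $\bar a$, and $\bar b$ is a tuple from $F$. It is \emph{positive} if $(\bar a,\bar b)\in\sem p_F$ and \emph{negative} otherwise. \emph{Finite reachability} for $L$ is the problem of deciding which is the case.

\section{The operational calculus}\label{sec:calc}

We work in the system $\HH$ of \cite{lms}, with the side conditions recorded in \cite{lean}. There are two sorts, data and trees. The symbols of $\Delta$ and the tree constructors are modal operators, except that constants are constant nominals. Between any two sorts there is a unary operator $\Ex$, with dual $\Al$. For each regular expression $\pi$ over rules there is a unary operator $\langle\pi\rangle$ on trees, with dual $[\pi]$. A \emph{sentence} is a closed formula without propositional variables or non-constant nominals.

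The calculus is given in Figure \ref{fig:O}. Its first three axioms embed first-order logic in the manner of matching logic \cite{rosu,back}. We read $t=u$ as $\Ex(t\wedge u)$, an atom $P(\bar t)$ as $\Ex P(\bar t)$, and $u\to_\pi v$ as $\Ex(u\wedge\langle\pi\rangle v)$. We also write $R$ for the union of the rules in $R$, and define $\run_p(\bar x,\bar y)$ as $\inp(\bar x)\to_{R^*}\outp(\bar y)$.

\begin{figure}[ht]
\small
\centerline{\bf The system $\Op$}
\begin{itemize}
\item The axioms and rules of $\HH$.
\item The universal closures of the following formulas, where $\gamma$ contains no propositional variables or non-constant nominals:

\medskip
\begin{tabular}{rl}
$(E)$ & $\Ex x$\\
$(Fun)$ & $\exists y\,\Al(y\leftrightarrow f(\bar x))$, for each function symbol or constructor $f$\\
$(Rel)$ & $\Ex P(\bar x)\to P(\bar x)$, for each relation symbol $P$\\
$(Free)$ & the tree constructors are injective and have disjoint ranges\\[2pt]
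$(A\rho)$ & $[\rho]\gamma\leftrightarrow\forall\bar v\,(\ell\wedge g\to\Al(r\to\gamma))$, for $\rho=(\ell\Rightarrow r\text{ if }g)$,\\
& \quad where the variables $\bar v$ of $\ell$ are not free in $\gamma$\\
$(A\cup)$ & $[\pi\cup\pi']\gamma\leftrightarrow[\pi]\gamma\wedge[\pi']\gamma$\\
$(A;)$ & $[\pi;\pi']\gamma\leftrightarrow[\pi][\pi']\gamma$\\
$(A^*)$ & $[\pi^*]\gamma\leftrightarrow\gamma\wedge[\pi][\pi^*]\gamma$\\
$(AInd)$ & $\gamma\wedge[\pi^*](\gamma\to[\pi]\gamma)\to[\pi^*]\gamma$\\[2pt]
$(Fin)$ & $x\cdot\nil\to\langle(\mathit{split}\cup\mathit{drop}_0\cup\mathit{drop}_1)^*\rangle\nil$
\end{tabular}

\item Four fixed rules, where $d$ is a data variable and $x,y,z$ are tree variables:
\[
\begin{array}{llll}
\mathit{pop}: & x\cdot z\Rightarrow z &\qquad \mathit{split}: & (x\cdot y)\cdot z\Rightarrow x\cdot y\cdot z\\
\mathit{drop}_0: & \nil\cdot z\Rightarrow z &\qquad \mathit{drop}_1: & d\cdot z\Rightarrow z
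\end{array}
\]
\end{itemize}
\caption{The operational calculus}\label{fig:O}
\end{figure}

We use the completeness theorem of \cite[Section 3]{lms} in the following form: if $\Lambda$ is a set of sentences containing $(E)$, then $\HH+\Lambda$ derives a sentence iff that sentence is valid in all frames validating $\Lambda$. The frames of $\Op$ are two-sorted first-order structures with binary relations $\to_\pi$, and we call them \emph{models}. Thus the reader may treat $\Op$ as a first-order theory. Since a first-order formula $\varphi(u)$ defines the same set of trees as $\exists u(u\wedge\varphi)$, the axiom $(AInd)$ applies to all sets definable with parameters.

The data part of a model $M$ is written $D^M$. The \emph{standard model} $T(D)$ consists of $D$ and the finite trees over it, with star interpreted as reflexive transitive closure.

\begin{remark}[Comparison with \cite{lms}]
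The scheme $(A\rho)$ implies $\ell\wedge g\to[\rho]r$, which is the shape of the operational axioms in \cite{lms}. There, $\pi$ ranges over arbitrary formulas of a sort of programs. That range has to be restricted: if $[\pi]\gamma$ means $\neg\mathit{exec}(\pi,\neg\gamma)$ and star is a modal operator, then $\bot^*$ is equivalent to $\bot$, and $(A^*)$ yields every $\gamma$. In our setting source texts are trees, so one can still quantify over them.
\end{remark}

The calculus has no arithmetical axioms, but it defines arithmetic. Write $x\in w$ for $\exists z\,(w\to_{\mathit{pop}^*}x\cdot z)$. The \emph{numerals} are given by $0=\nil$ and $n+1=\nil\cdot n$. A \emph{coded sequence} $v_0,\ldots,v_n$ is a tree whose members are the pairs $i\cdot v_i$.

\begin{lemma}[Internal arithmetic]\label{lem:int}
Let $M$ be a model, and let ``definable'' allow parameters.
\begin{enumerate}
\item Structural induction holds for definable sets of trees, and definable functions may be introduced by structural recursion.
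\item The numerals form a definable model $N^M$ of $\PA$. Induction and course-of-values recursion on $N^M$ are available for all sets and functions definable in $M$. Every definable function on $\{0,\ldots,n\}$, $n\in N^M$, is a coded sequence.
\item $u\to_{\pi^*}v$ iff there is a coded $\pi$-path from $u$ to $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By $(A^*)$ and $(Free)$, neither $\nil$ nor a leaf has members, and $x\in y\cdot w$ iff $x=y$ or $x\in w$. Let $X$ be a definable set that contains $\nil$ and the leaves and is closed under pairing. Let $B$ be the set of trees with a member outside $X$. Then $B$ is closed under $\mathit{split}$, $\mathit{drop}_0$ and $\mathit{drop}_1$. If $x\notin X$, then $x\cdot\nil\in B$, so $(Fin)$ and $(AInd)$ give $\nil\in B$. This is impossible, and structural induction follows.

By induction on $w$, any two trees $w,w'$ have a union with respect to $\in$. Given recursion clauses, call $w$ an approximation if each member has the form $x\cdot v$, where $v$ is obtained by the clause for $x$ from values that $w$ lists for the immediate subtrees of $x$. Induction on $x$ shows that some approximation lists a value for $x$, and that this value is unique. This defines the function.

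2. The set of numerals, addition and multiplication are defined by structural recursion. The successor axioms follow from $(Free)$, and induction follows from part 1. A coded sequence is extended by adjoining one pair. The statements about sequences and course-of-values recursion now follow by induction on $n$.

3. The ends of the coded paths from $u$ form a definable set that contains $u$ and is closed under $\pi$. So $(AInd)$ gives one direction. Conversely, given a coded path $u_0,\ldots,u_n$, induction on $i$ and $(A^*)$ show that $u_{n-i}\to_{\pi^*}u_n$.
\end{proof}

Arithmetical sentences added to $\Op$ are read in $N^M$. In $T(D)$ this is the standard model of arithmetic, so adding true sentences preserves soundness.

We code syntax by the pairing $\pr(i,j)=(i+j)^2+i+1$, which exceeds both arguments. The $i$-th variable has code $\pr(0,i)$. An expression with head symbol number $s\geq1$ and argument codes $h_1,\ldots,h_r$ has code $\pr(s,\pr(h_1,\ldots\pr(h_r,0)\ldots))$. Expressions coded in $N^M$ are called \emph{internal}, and they may be nonstandard. By Lemma \ref{lem:int}, internal $\Delta$-terms and internal quantifier-free formulas can be evaluated in $D^M$ by the usual recursion.

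The next lemma is an internal form of Friedman's description of programs by definitional schemes \cite{friedman}.

\begin{lemma}[Symbolic runs]\label{lem:sym}
There is a primitive recursive family of quantifier-free $\Delta$-formulas $\delta_{p,n}(\bar x,\bar y)$, each either $\bot$ or of the form $g(\bar x)\wedge\bar y=\bar t(\bar x)$, such that in every model $M$
\[
\run_p(\bar a,\bar b)\quad\text{iff}\quad\delta_{p,n}(\bar a,\bar b)\text{ holds for some }n\in N^M.
\]
\end{lemma}

\begin{proof}
A symbolic configuration is a tree term $s$ whose only variables are $\bar x$. Since a pattern $\ell$ is linear and the constructors are free, the value $s(\bar a)$ is an instance of $\ell$ iff $s=\ell\tau$ for a substitution $\tau$. In that case a rule $\ell\Rightarrow r\text{ if }g$ applies to $s(\bar a)$ iff $g\tau$ holds at $\bar a$, and the result is the value of $r\tau$. Decomposing the equations between trees turns $g\tau$ into a quantifier-free $\Delta$-formula. By induction, these facts also hold for internal $s$.

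Read $n$ as a sequence of rules of $p$, and apply them symbolically to $\inp(\bar x)$. If every match succeeds and the result has the form $\outp(\bar t)$, let $\delta_{p,n}$ be the conjunction of the instantiated guards and $\bar y=\bar t$. Otherwise let it be $\bot$. By induction on length inside $M$, the ends of the coded paths from $\inp(\bar a)$ are exactly the values at $\bar a$ of the results of internal symbolic runs whose guards hold at $\bar a$. Now apply Lemma \ref{lem:int}(3).
\end{proof}

For a finite instance $\iota=(p,F,\bar a,\bar b)$, let $\Neg(\iota)$ be the $\Pi_1$ sentence ``for all $n$, $\delta_{p,n}(\bar a,\bar b)$ is false in $F$''. It is true iff $\iota$ is negative.

\begin{lemma}[Models over finite domains]\label{lem:fin}
For every finite domain $F$ and every $K\models\PA$ there is a model $M$ with $D^M=F$ and $N^M\cong K$. For $\iota=(p,F,\bar a,\bar b)$ the following are equivalent: $K\models\Neg(\iota)$; $M\models\neg\run_p(\bar a,\bar b)$; $K$ contains no code of a run of $p$ over $F$ from $\inp(\bar a)$ to $\outp(\bar b)$.
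\end{lemma}

\begin{proof}
Take the trees over $F$ that are coded in $K$, and interpret each star by paths coded in $K$. All sets definable in $M$ are definable in $K$, so $(AInd)$ holds. Induction on the tree $x$ shows that, for all $z$, the rules in $(Fin)$ rewrite $x\cdot z$ to $z$. The other axioms are immediate. By induction in $K$, the numerals and their operations form a copy of $K$. Evaluation in $M$ agrees with arithmetized evaluation in $F$, since both obey the same recursion. The equivalences follow from Lemma \ref{lem:sym}.
\end{proof}

\section{Relative completeness}\label{sec:comp}

We treat unbounded and bounded domains separately. The first lemma is a version of Lipton's construction \cite{lipton,cgh,urz}. We prove the form that we need.

\begin{lemma}[Arithmetic in the data]\label{lem:lip}
Let $D$ be expressive and unbounded. There are a set $C$ of tuples of a fixed length and a surjection $\nu:C\to\mathbb N$ such that the following are definable in $D$ without parameters: $C$; the preimages under $\nu$ of equality and of the graphs of $+$ and $\times$; and, for each $k$, the relations
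\begin{itemize}
\item $\Val_k(\bar a,c,b)$: $\nu(c)$ codes a term in the first $k$ variables whose value at $\bar a$ is $b$;
\item $\Sat_k(\bar a,c)$: $\nu(c)$ codes a quantifier-free formula in the first $k$ variables that holds at $\bar a$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $m\geq1$ such that the sizes of $\Sub(\bar c)$, $\bar c\in D^m$, have no finite bound. The \emph{chain} of $\bar c$ starts with $e_0=c_1$. Given $e_0,\ldots,e_i$, list first $c_1,\ldots,c_m$ and then the elements $f(e_{j_1},\ldots,e_{j_r})$ with $f\in\Delta$ and $j_1,\ldots,j_r\leq i$, ordered by $f$ and then lexicographically. Let $e_{i+1}$ be the first entry outside $\{e_0,\ldots,e_i\}$. If there is none, the chain ends, and it has then exhausted $\Sub(\bar c)$. Hence the lengths of the chains have no finite bound.

A recursive procedure $\mathit{next}(\bar c,e_i)$ returns $e_{i+1}$ or reports the end of the chain. Indeed, a local variable can run through $e_0,\ldots,e_i$ by starting at $c_1$ and calling $\mathit{next}$ until it equals $e_i$. Nested loops of this kind produce the list above and test membership in $\{e_0,\ldots,e_i\}$. They call $\mathit{next}$ only on $e_j$ with $j<i$, so the procedure is correct by induction on $i$.

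Let $C$ consist of all tuples $(\bar c,e_i)$, and put $\nu(\bar c,e_i)=i$. Walking along the chain shows that $C$ is a halting set. Given a fixed number of members of $C$, a program can compare their $\nu$-values by walking along their chains in step. In the same way it can transfer them all to the chain of one with the largest value $n$. It then has variables ranging over $\{0,\ldots,n\}$, with zero, equality, successor and an overflow test.

Bounded loops now decide $i+j=h$, $ij=h$ and $\pr(i,j)=h$ for $i,j,h\leq n$. So the program can split a code $h\leq n$ into its head symbol and the smaller codes of its arguments. A recursive procedure can therefore evaluate the expression coded by $h$ at $\bar a$, rejecting ill-formed codes. Thus all the relations in the statement are halting sets, and they are definable because $D$ is expressive.
\end{proof}

For termination we need a program that generates data on a value stack. The program $\mathit{gen}_m$, $m\geq 1$, has input $[x_1,\ldots,x_m]\cdot\nil$, output $y$, and the following rules, for $i\leq m$ and function symbols $f\in\Delta$:
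\[
[\bar x]\cdot w\Rightarrow[\bar x]\cdot x_i\cdot w,\qquad
[\bar x]\cdot y_r\cdots y_1\cdot w\Rightarrow[\bar x]\cdot f(\bar y)\cdot w,\qquad
[\bar x]\cdot[y]\Rightarrow y .
\]
It relates $\bar a$ to the elements of $\Sub(\bar a)$. For a $\Delta$-formula $\eta(\bar x,y)$, the \emph{generation axiom} $\Gen_\eta$ is
\[
\forall\bar x y\,(\eta(\bar x,y)\to\run_{\mathit{gen}_m}(\bar x,y)).
\]
We write $\Gen$ for the case $m=1$, $\eta=\top$. It holds in every Herbrand domain.

\begin{theorem}[Unbounded domains]\label{th:unb}
Let $D$ be expressive and unbounded.
\begin{enumerate}
\item $\Op+\Th(D)$ derives every triple true in $D$.
\item For some generation axiom $\Gen_\eta$ true in $D$, the system $\Op+\Gen_\eta+\Th(D)$ derives every dynamic sentence true in $D$.
\item If $D$ is Herbrand, then $\Op+\Gen+\Th(D)$ derives exactly the sentences valid in $T(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
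Lemma \ref{lem:lip} interprets $\mathbb N$ in $D$, so $\Delta$-formulas can quantify over numbers. Put
\[
\df_p(\bar x,\bar y):=\exists n\,\exists h\,\bigl(h\text{ is the code of }\delta_{p,n}\ \wedge\ \Sat(\bar x\bar y,h)\bigr),
\]
where the first conjunct is the usual $\Sigma_1$ formula. By Lemma \ref{lem:sym} applied to $T(D)$, this formula defines $\sem p_D$.

Let $M$ be a model of $\Op+\Th(D)$. The same interpretation yields in $D^M$ a structure $K$ elementarily equivalent to $\mathbb N$. For $n\in N^M$, consider a coded sequence $c_0,\ldots,c_n$ of data tuples in which $c_0$ represents the zero of $K$ and each $c_{i+1}$ represents the successor of the element represented by $c_i$. By induction such a sequence exists, and the element $j(n)\in K$ represented by $c_n$ is unique. Thus $j$ is definable in $M$, with $j(0)=0$ and $j(n+1)=j(n)+1$.

Further inductions show that $j$ preserves $+$ and $\times$, hence also $<$, and that each element below $j(n)$ is $j(i)$ for some $i<n$. So $j$ embeds $N^M$ as an initial segment of $K$. In particular, it commutes with $\pr$ and preserves $\Sigma_1$ formulas.

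The recursion clauses for $\Val_k$ and $\Sat_k$ are finitely many sentences of $\Th(D)$. Induction in $M$ on internal terms $t$ and internal quantifier-free formulas $h$ therefore gives
\begin{equation}\label{eq:agree}
\Val(\bar a,j(t),b)\text{ iff }t(\bar a)=b,\qquad
\Sat(\bar a,j(h))\text{ iff }h\text{ holds at }\bar a .
\end{equation}

1. Suppose that $\run_p(\bar a,\bar b)$ holds in $M$. By Lemma \ref{lem:sym} there are $n,h\in N^M$ such that $h$ codes $\delta_{p,n}$ and holds at $(\bar a,\bar b)$. By preservation of $\Sigma_1$ formulas and \eqref{eq:agree}, $j(n)$ and $j(h)$ witness $\df_p(\bar a,\bar b)$. Hence $\run_p\to\df_p$ is derivable. If $\{\varphi\}p\{\psi\}$ is true in $D$, then the closure of $\varphi\wedge\df_p\to\psi$ belongs to $\Th(D)$, and the triple follows.

2. Choose $m$ such that the $m$-generated substructures have no finite bound on their size. Let $\eta$ be any formula defining $y\in\Sub(\bar x)$ in $D$, for instance $\exists t\,\Val_m(\bar x,t,y)$. Then $\Gen_\eta$ is true in $D$, and so is the $\Delta$-sentence
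\[
\forall n\,\exists\bar x y\,\bigl(\eta(\bar x,y)\wedge\forall t\leq n\ \neg\Val_m(\bar x,t,y)\bigr).
\]
Assume $M\models\Gen_\eta$, let $n\in K$, and take witnesses $\bar a,b$ for $n$. By $\Gen_\eta$ and Lemma \ref{lem:sym}, $b=t(\bar a)$ for an internal term $t$. By \eqref{eq:agree}, $j(t)>n$, so $n$ lies in the range of $j$. Thus $j$ is an isomorphism.

The witnesses of $\df_p$ can now be pulled back to $N^M$, so $\run_p\leftrightarrow\df_p$ is derivable for every $p$. Each dynamic sentence is therefore provably equivalent to a $\Delta$-sentence with the same truth value in $D$.

3. Here part 2 applies with $m=1$ and $\eta=\top$. So if $M\models\Gen$, then $j$ is an isomorphism, and $K$ satisfies induction for all sets definable in $M$. For $d\in D^M$, let $\#d\in K$ be the least code of a closed term with value $d$ in the sense of $\Val$. Its existence is asserted by $\Th(D)$. Identifying $N^M$ with $K$, define by structural recursion
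\[
\kappa(\nil)=0,\qquad\kappa(d)=\pr(0,\#d),\qquad\kappa(u\cdot v)=\pr(1,\pr(\kappa(u),\kappa(v))).
\]
Let $Z\subseteq K$ be the set of entries of those sequences coded in $K$ in which each entry is $0$, or some $\pr(0,\#d)$, or $\pr(1,\pr(z,z'))$ for earlier entries $z,z'$. Structural induction shows that $\kappa$ is injective with values in $Z$. Induction along a sequence shows that it is onto $Z$.

The set $Z$, the constructors transported to $Z$, and the relations given by rules are defined in $D^M$ by formulas independent of $M$. The same holds for each $\to_\pi$, by induction on $\pi$. For star we use Lemma \ref{lem:int}(3): by induction on length, the coded sequences of trees correspond to the sequences over $Z$ coded in $K$.

So $M$ is isomorphic to the result of one fixed interpretation applied to $D^M$. This also holds for $M=T(D)$. Since $D^M\equiv D$, we get $M\equiv T(D)$.
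\end{proof}

\begin{remark}
Part 2 needs an additional axiom. By compactness, some $D'\equiv D$ has $\bar a,b$ with $\eta(\bar a,b)$ and $b\notin\Sub(\bar a)$. Hence no calculus that is sound over all domains derives $\Gen_\eta$ from $\Th(D)$.
\end{remark}

Over bounded domains the situation is reversed: termination needs no additional axiom, while partial correctness may need one.

Let $F$ be finite and generated by $\bar a$. For each $e\in F$ choose a term $t_e(\bar x)$ with $t_e(\bar a)=e$. Let $\chi_{F,\bar a}(\bar x)$ be the conjunction of the equations $x_i=t_{a_i}$ and the diagram of $F$, written with $t_e$ in place of $e$. In any domain, $\chi_{F,\bar a}(\bar c)$ holds iff $e\mapsto t_e(\bar c)$ is an embedding of $F$ that sends $\bar a$ to $\bar c$.

\begin{theorem}[Bounded domains]\label{th:bd}
Let $D$ be bounded. Then $D$ is expressive for every language $L$, and:
\begin{enumerate}
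\item $\Op+\Th(D)$ derives every termination assertion true in $D$.
\item Let $U$ be a set of true arithmetical sentences such that $\PA+U\vdash\Neg(\iota)$ for every negative instance $\iota$ of $L$. Then $\Op+U+\Th(D)$ derives every dynamic sentence about programs of $L$ that is true in $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $p$. Its inputs $\bar c$ in $D$ give only finitely many isomorphism types of pairs $(\Sub(\bar c),\bar c)$. Choose representatives $(F,\bar a)$. Then $\Th(D)$ contains $\forall\bar x\bigvee\chi_{F,\bar a}$. Let $\df_p$ be the disjunction of the formulas $\chi_{F,\bar a}(\bar x)\wedge\bar y=t_{\bar b}(\bar x)$, taken over these representatives and the positive instances $(p,F,\bar a,\bar b)$. A run stays within the substructure generated by its input, so $\df_p$ defines $\sem p_D$.

1. A positive instance satisfies $\delta_{p,n}$ for a standard $n$, and embeddings preserve this formula. By Lemma \ref{lem:sym}, $\df_p\to\run_p$ holds in every model. A true termination assertion thus follows from the sentence of $\Th(D)$ obtained by replacing $\run_p$ with $\df_p$.

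2. Let $p\in L$, let $M\models\Op+U+\Th(D)$, and suppose that $\run_p(\bar c,\bar d)$ holds in $M$. Some $\chi_{F,\bar a}(\bar c)$ holds, giving an embedding $e:F\to D^M$ with $e(\bar a)=\bar c$. Some internal formula $\delta_{p,n}=(g\wedge\bar y=\bar t)$ holds at $(\bar c,\bar d)$. By induction, $e$ commutes with the evaluation of internal terms and quantifier-free formulas, where evaluation in $F$ is carried out in $N^M$.

Let $\bar b$ be the value of $\bar t$ at $\bar a$ in $F$. Then $\bar d=e(\bar b)$, and $N^M\models\neg\Neg(p,F,\bar a,\bar b)$. Since $N^M\models\PA+U$, this instance is positive. Hence $\df_p(\bar c,\bar d)$ holds. So $\run_p\leftrightarrow\df_p$ is derivable for all $p\in L$, which proves the claim.
\end{proof}

\begin{corollary}[Termination]\label{cor:tot}
The calculus $\Op+\Gen$ is sound over Herbrand domains. If $D$ is Herbrand and expressive, it derives from $\Th(D)$ every true termination assertion about every program.
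\end{corollary}

\begin{proof}
Apply Theorem \ref{th:unb}(3) if $D$ is infinite, and Theorem \ref{th:bd}(1) if it is finite.
\end{proof}

We now combine the two cases. We call $\Op+U$ Cook complete for $L$ if $\Op+U+\Th(D)$ derives all true triples about programs of $L$ whenever $D$ is expressive for $L$.

\begin{theorem}[Cook completeness]\label{th:cook}
Let $L$ be a language with recursion.
\begin{enumerate}
\item For a set $U$ of true arithmetical sentences, $\Op+U$ is Cook complete for $L$ iff $\PA+U\vdash\Neg(\iota)$ for every negative instance $\iota$ of $L$.
\item The following are equivalent:
\begin{itemize}
\item[(i)] $L$ has a sound and Cook complete proof system;
\item[(ii)] finite reachability for $L$ is decidable;
\item[(iii)] $\Op+\sigma$ is Cook complete for $L$, for some true $\Pi_1$ sentence $\sigma$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
For $\iota=(p,F,\bar a,\bar b)$, let $\alpha_\iota$ be the triple $\{\chi_{F,\bar a}(\bar x)\}\,p\,\{\neg(\bar y=t_{\bar b}(\bar x))\}$. It is true in $F$ iff $\iota$ is negative. Also, $F$ is expressive for $L$ by Theorem \ref{th:bd}.

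1. Sufficiency follows from Theorems \ref{th:unb}(1) and \ref{th:bd}(2). Conversely, suppose that $\Op+U$ is Cook complete and $\iota$ is negative. Then $\Op+U+\Th(F)\vdash\alpha_\iota$. For any $K\models\PA+U$, the model of Lemma \ref{lem:fin} satisfies $\alpha_\iota$, so $K\models\Neg(\iota)$. Hence $\PA+U\vdash\Neg(\iota)$.

2. Assume (i), with proof system $S$. The positive instances are recursively enumerable. So are the negative ones, because $\iota$ is negative iff $(\theta,\alpha_\iota)\in S$ for some $\theta$ true in $F$. This gives (ii).

Assume (ii), and take a Turing machine that halts exactly on the negative instances of $L$. Let $\sigma$ say that $\Neg(\iota)$ holds for every instance $\iota$ on which the machine halts. This is a true $\Pi_1$ sentence. Since $\PA$ proves all true $\Sigma_1$ sentences, $\PA+\sigma$ proves $\Neg(\iota)$ for each negative $\iota$. Part 1 gives (iii).

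Finally, under (iii) the set $\{(\theta,\alpha)\mid\Op+\sigma+\theta\vdash\alpha\}$ witnesses (i).
\end{proof}

For languages without recursion we compare $\Op$ directly with a given proof system. The tool is the classical reflection argument by partial truth definitions \cite{kl}. Let $\mathit{Eq}$ be the finite set of equality axioms for $\Delta$. Cut-free proofs below are proofs in Gentzen's classical sequent calculus.

\begin{lemma}[Reflection]\label{lem:refl}
Let $M$ be a model, $\xi(\bar v)$ a standard $\Delta$-formula and $h(\bar v)$ an internal quantifier-free formula. If $N^M$ contains a cut-free proof of the sequent $\mathit{Eq},h\vdash\xi$, then every tuple of $D^M$ that satisfies $h$ satisfies $\xi$.
\end{lemma}

\begin{proof}
Give rank $0$ to quantifier-free formulas. The rank of any other formula is one more than the largest rank of its immediate subformulas. Substitution preserves rank. By the subformula property, which $\PA$ proves, the ranks in the proof are bounded by a standard number $r$.

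As assignments, use coded sequences of data that cover all variables of the proof. Satisfaction is already defined in $M$ for rank $0$. Applying Tarski's clauses $r$ times defines it for rank at most $r$, and for standard formulas it agrees with truth in $D^M$. The agreement and substitution lemmas hold, by internal induction at rank $0$ and external induction above it. So the initial sequents hold under all assignments, and each inference preserves this property. Induction in $M$ along the proof shows that the last sequent holds under all assignments.
\end{proof}

An \emph{equivalent semantics} for $L$ is a computable map $p\mapsto p'$ from $L$ to programs such that $\sem{p'}_D=\sem p_D$ for all $D$. Cook completeness for it refers to the triples about the programs $p'$.

\begin{theorem}[Arbitrary languages]\label{th:all}
Let $S$ be a sound proof system for a language $L$.
\begin{enumerate}
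\item There is a true $\Pi_2$ sentence $\sigma$ such that $\Op+\sigma+\theta\vdash\alpha$ for all $(\theta,\alpha)\in S$.
\item There is an equivalent semantics for $L$ such that $\Op+\theta\vdash\{\varphi\}p'\{\psi\}$ for all $(\theta,\{\varphi\}p\{\psi\})\in S$.
\end{enumerate}
In particular, a language has a sound and Cook complete proof system iff $\Op$ is Cook complete for some equivalent semantics.
\end{theorem}

\begin{proof}
For $s=(\theta,\{\varphi\}p\{\psi\})$, let $Q(s,n)$ be the sequent
\[
\mathit{Eq},\ \delta_{p,n}\ \vdash\ \theta\wedge\varphi\to\psi .
\]
If $s\in S$, then $Q(s,n)$ is valid for every $n\in\mathbb N$, by soundness. So it has a cut-free proof.

1. Let $\sigma$ say that $Q(s,n)$ has a cut-free proof for all $s\in S$ and all $n$. Fix $s\in S$ and a model $M$ of $\sigma$ and $\theta$. The true $\Sigma_1$ sentence ``$s\in S$'' holds in $N^M$. If $\run_p(\bar a,\bar b)$ holds, then so does $\delta_{p,n}(\bar a,\bar b)$ for some $n\in N^M$. By $\sigma$ and Lemma \ref{lem:refl}, $\varphi\to\psi$ holds at $\bar a,\bar b$ for all values of $\bar z$.

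2. Fix an enumeration of $S$ and a program $p\in L$. Call $(n,w)$ \emph{certified} if $w$ codes a list containing a cut-free proof of $Q(s,n)$ for each $s$ about $p$ that is enumerated within $n$ steps. Put $\varepsilon_i=\delta_{p,n}$ if $i=\pr(n,w)$ with $(n,w)$ certified, and $\varepsilon_i=\bot$ otherwise. This sequence is primitive recursive, uniformly in $p$. Every standard $n$ has a certificate, so $\bigvee_i\varepsilon_i$ defines $\sem p_D$ in every $D$.

The program $p'$ stores its input and guesses a numeral $i$. Using two lists as a tape, it runs a Turing machine that writes $\varepsilon_i$ in postfix notation. We choose a machine whose correctness is provable in $\PA$, as is possible for any primitive recursive function. If $\varepsilon_i$ is $g\wedge\bar y=\bar t$, then $p'$ evaluates $g$ and $\bar t$ on a value stack, and outputs the values of $\bar t$ if $g$ is true. In all other cases it blocks.

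In any model, induction on expressions shows that reading the postfix form of an expression pushes its value. All steps after the guess are deterministic. Hence, in any model $M$, $\run_{p'}(\bar a,\bar b)$ holds iff $\varepsilon_i(\bar a,\bar b)$ holds for some $i\in N^M$. In particular, $\sem{p'}_D=\sem p_D$.

Now fix $s\in S$ about $p$, and suppose that $\run_{p'}(\bar a,\bar b)$ holds in $M$. Then $\delta_{p,n}(\bar a,\bar b)$ holds for some $(n,w)$ certified in $N^M$. If $n$ is standard, $Q(s,n)$ has a standard cut-free proof. If $n$ is nonstandard, then $s$ is enumerated within $n$ steps, and $w$ contains such a proof. In both cases Lemma \ref{lem:refl} applies as in part 1.

The last statement follows from part 2. For its converse direction, take as proof system the pairs $(\theta,\{\varphi\}p\{\psi\})$ with $\Op+\theta\vdash\{\varphi\}p'\{\psi\}$.
\end{proof}

The semantics built in part 2 is artificial, since it checks proofs while it runs. For a given semantics with recursion, the criterion to use is Theorem \ref{th:cook}(1).

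\section{Two languages with unbounded buffers}\label{sec:app}

The criterion asks for a separate proof in $\PA$ for each negative instance. By Lemma \ref{lem:fin}, it suffices to find an invariant that $\PA$ can check. The existence of the invariant may be established by any means.

A \emph{stack program} has configurations $[q,[\bar d],w_1,\ldots,w_m]$. Here $q$ is one of finitely many control states, $\bar d$ is a tuple of data registers, and each $w_i$ is a list of records. A record consists of one of finitely many tags and a tuple of data. The lengths of these tuples are determined by $q$ and by the tag, respectively.

An \emph{ordinary rule} moves between control states and may either push one record or pop one record with a given tag. It tests a quantifier-free guard on the registers and the popped data, and computes the new data from them by $\Delta$-terms. The stacks are empty in the input and output patterns. We consider two languages.

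\begin{itemize}
\item In a \emph{bag program}, $m=2$ and ordinary rules use only $w_1$. In every control state, further rules move the top record of either stack to the other. The two stacks then act as an unordered buffer of messages or suspended threads, all of which must be consumed before termination.
\item In a \emph{lossy program}, an ordinary rule may test a stack for emptiness instead of pushing or popping. In every control state, further rules discard the top record of any stack. Two such stacks implement a lossy FIFO channel.
\end{itemize}

\begin{theorem}\label{th:app}
The calculus $\Op$, with no additional axiom, is Cook complete for bag programs and for lossy programs.
\end{theorem}

\begin{proof}
We first show that both languages have recursion, using procedure summaries \cite{sp}. Given a recursive program, let a \emph{fact} consist of a program point, the arguments of the current invocation and the values of its local variables. Start with the entry fact of the main program. A fact at an assignment or test yields the next fact, and a fact at a call yields the entry fact of the callee. A fact at a call, together with an exit fact of the callee for the same arguments, yields the fact after the call. The recursive program halts iff an exit fact of the main program is derivable.

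A bag program stores the derived facts as records. It repeatedly reads one or two of them, puts them back, and adds a consequence. On finding an exit fact of the main program, it empties the buffer and stops. A lossy program does the same with two stacks, moving records explicitly. Losing a record never produces an underivable fact, and a run need not lose any.

Now let $\iota=(p,F,\bar a,\bar b)$ be negative. Over $F$ there are finitely many records and finitely many pairs $(q,\bar d)$.

\emph{Bag programs.} Counting the occurrences of each record gives a vector addition system with states. Any record can be brought to the top of $w_1$, so runs of this system lift to runs of $p$. Its final configuration is therefore unreachable from its initial one. By Leroux's theorem \cite{leroux}, in this situation some Presburger definable set contains the initial configuration, omits the final one and is closed under transitions. (States are absorbed into additional coordinates in the usual way.) Now $\PA$ proves every true sentence of Presburger arithmetic, and it proves that each rule changes the counts as prescribed. By induction on runs and Lemma \ref{lem:fin}, $\PA\vdash\Neg(\iota)$.

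\emph{Lossy programs.} We argue as in \cite{aj}. Put $c\leq c'$ if the control states and registers agree and each stack of $c$ is a scattered subword of the corresponding stack of $c'$. If $c\leq c'$ and $c$ rewrites to $e$, then $c'$ reaches some $e'\geq e$, after discarding records if necessary. Also, every configuration above $\outp(\bar b)$ reaches it. So the set $B$ of configurations that reach $\outp(\bar b)$ is upward closed. By Higman's lemma \cite{higman}, it is the upward closure of a finite set.

Hence there is a deterministic finite automaton, reading stacks from bottom to top and with all states reachable, such that membership in $B$ depends only on $q$, $\bar d$ and the states reached on $w_1,\ldots,w_m$. The complement of $B$ contains $\inp(\bar a)$, omits $\outp(\bar b)$ and is closed under the rules. A rule acts only at the top of a stack, so this closure amounts to finitely many facts about the transition table, which $\PA$ verifies. Again $\PA\vdash\Neg(\iota)$.

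The result follows from Theorem \ref{th:cook}(1) with $U=\emptyset$.
\end{proof}

\begin{remark}[The additional axiom is needed in general]
Let $U$ be a recursively enumerable set of true arithmetical sentences. Two-counter machines are programs that ignore their data, and their non-halting problem is not recursively enumerable. So some non-halting machine has an instance $\iota$ with $\PA+U\nvdash\Neg(\iota)$. Add this one program to the bag programs. The resulting language has recursion and decidable finite reachability, but $\Op+U$ is not Cook complete for it. Thus the sentence $\sigma$ in Theorem \ref{th:cook}(2) must depend on the language.
\end{remark}

\section{Conclusions and related work}\label{sec:final}

For the programs considered here, verification from operational axioms loses no completeness against language-specific logics, up to one true arithmetical axiom. For languages with recursion, we determined exactly when that axiom can be omitted. For infinite expressive Herbrand domains, such as the natural numbers with successor, addition and multiplication, Theorem \ref{th:unb}(3) answers the standard-model question of \cite{lms} for the calculus $\Op$.

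The closest earlier work is \cite{lipton,cgh,grabowski}. The division into bounded and unbounded domains comes from there, and so, in essence, does the equivalence of (i) and (ii) in Theorem \ref{th:cook}. What we add is that a fixed calculus read off from the semantics attains this limit, with an exact criterion for its completeness. Clarke, German and Halpern also showed that true termination assertions can be enumerated from $\Th(D)$ even when halting over finite domains is undecidable, and suggested that axiom systems might reflect this. Corollary \ref{cor:tot} provides such a system. Explicit Hoare-style systems for particular procedural languages appear in \cite{olderog,gch}.

Language-independent completeness theorems were proved for reachability logic \cite{allpath} and, conditionally, for a parameterized dynamic logic \cite{zhang}. Harel's arithmetical completeness \cite{hkt} assumes that the domain contains arithmetic and codes finite sequences. These results do not cover all of Cook's expressive domains. The theorems of Chen and Ro\c su \cite{cr} on basic matching logic concern consequence over arbitrary models. Models with nonstandard runs go back to nonstandard dynamic logic \cite{ans}, and Leivant \cite{leivant} gives a proof-theoretic characterization of Hoare's own logic.

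Two limitations remain. Our rules cannot choose an arbitrary datum, and the proof of Lemma \ref{lem:sym} uses this. Also, although the axioms of $\Op$ follow the rules of the semantics, our derivations use arithmetization and do not follow the syntax of the program. We therefore do not obtain compositional Hoare rules for arbitrary languages, which is the strongest reading of Clarke's problem.

\begin{thebibliography}{99}

\bibitem{aj} Abdulla, P. A., Jonsson, B.: \emph{Verifying programs with unreliable channels}. Information and Computation 127, pp. 91--101 (1996).

\bibitem{ans} Andr\'eka, H., N\'emeti, I., Sain, I.: \emph{A complete logic for reasoning about programs via nonstandard model theory I, II}. Theoretical Computer Science 17 (1982).

\bibitem{ao} Apt, K. R., Olderog, E.-R.: \emph{Fifty years of Hoare's logic}. Formal Aspects of Computing 31, pp. 751--807 (2019).

\bibitem{cr} Chen, X., Ro\c su, G.: \emph{Completeness and incompleteness of basic matching logic}. arXiv:2608.13306 (2026).

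\bibitem{clarke79} Clarke, E. M.: \emph{Programming language constructs for which it is impossible to obtain good Hoare axiom systems}. Journal of the ACM 26, pp. 129--147 (1979).

\bibitem{clarke84} Clarke, E. M.: \emph{The characterization problem for Hoare logics}. Philosophical Transactions of the Royal Society of London A 312, pp. 423--440 (1984).

\bibitem{cgh} Clarke, E. M., German, S. M., Halpern, J. Y.: \emph{Effective axiomatizations of Hoare logics}. Journal of the ACM 30, pp. 612--636 (1983).

\bibitem{cook} Cook, S. A.: \emph{Soundness and completeness of an axiom system for program verification}. SIAM Journal on Computing 7, pp. 70--90 (1978).

\bibitem{friedman} Friedman, H.: \emph{Algorithmic procedures, generalized Turing algorithms, and elementary recursion theory}. In: Logic Colloquium '69, North-Holland (1971).

\bibitem{gch} German, S. M., Clarke, E. M., Halpern, J. Y.: \emph{Reasoning about procedures as parameters in the language L4}. Information and Computation 83, pp. 265--359 (1989).

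\bibitem{grabowski} Grabowski, M.: \emph{On relative completeness of Hoare logics}. Information and Control 66, pp. 29--44 (1985).

\bibitem{hkt} Harel, D., Kozen, D., Tiuryn, J.: Dynamic Logic. MIT Press (2000).

\bibitem{higman} Higman, G.: \emph{Ordering by divisibility in abstract algebras}. Proceedings of the London Mathematical Society (3) 2, pp. 326--336 (1952).

\bibitem{kl} Kreisel, G., L\'evy, A.: \emph{Reflection principles and their use for establishing the complexity of axiomatic systems}. Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik 14, pp. 97--142 (1968).

\bibitem{leivant} Leivant, D.: \emph{A foundational characterization of Hoare Logic}. arXiv:2605.13944 (2026).

\bibitem{leroux} Leroux, J.: \emph{The general vector addition system reachability problem by Presburger inductive invariants}. Logical Methods in Computer Science 6(3) (2010).

\bibitem{lms} Leu\c stean, I., Moang\u a, N., \c Serb\u anu\c t\u a, T. F.: \emph{Operational semantics and program verification using many-sorted hybrid modal logic}. In: TABLEAUX 2019. arXiv:1905.05036 (2019).

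\bibitem{back} Leu\c stean, I., Moang\u a, N., \c Serb\u anu\c t\u a, T. F.: \emph{From hybrid modal logic to matching logic and back}. arXiv:1907.05029 (2019).

\bibitem{lipton} Lipton, R. J.: \emph{A necessary and sufficient condition for the existence of Hoare logics}. In: FOCS 1977, pp. 1--6 (1977).

\bibitem{olderog} Olderog, E.-R.: \emph{A characterization of Hoare's logic for programs with Pascal-like procedures}. In: STOC 1983, pp. 320--329 (1983).

\bibitem{lean} Oltean, A., Macovei, B., Leu\c stean, I.: \emph{Formalizing a many-sorted hybrid polyadic modal logic in Lean}. arXiv:2606.27041 (2026).

\bibitem{rosu} Ro\c su, G.: \emph{Matching logic}. Logical Methods in Computer Science 13(4) (2017).

\bibitem{sp} Sharir, M., Pnueli, A.: \emph{Two approaches to interprocedural data flow analysis}. In: Program Flow Analysis: Theory and Applications, Prentice-Hall (1981).

\bibitem{allpath} \c Stef\u anescu, A., Ciob\^ac\u a, \c S., Mereu\c t\u a, R., Moore, B. M., Ro\c su, G., \c Serb\u anu\c t\u a, T. F.: \emph{All-path reachability logic}. Logical Methods in Computer Science 15(2) (2019).

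\bibitem{urz} Urzyczyn, P.: \emph{A necessary and sufficient condition in order that a Herbrand interpretation be expressive relative to recursive programs}. Information and Control 56, pp. 212--219 (1983).

\bibitem{zhang} Zhang, Y.: \emph{On a parameterized theory of dynamic logic for operationally-based programs}. arXiv:2602.09307 (2026).

\end{thebibliography}
\end{document}
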